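\documentclass[letterpaper,journal,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\diid}{d_{\mathrm{iid}}}
\newcommand{\one}{\mathbf{1}}

\title{Threshold-Based Arm Selection in Monotonic Bandits with Side Information: Minimax Regret Bounds and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a monotonic threshold bandit, the arms have ordered means and the learner looks for the place where they cross a threshold $\tau$. Existing theory mostly treats one fixed response curve, although patients and radio channels differ from round to round. We let an adversary choose a context and a new monotone curve in every round, and assume only that some rule in a known class maps contexts to optimal arms. For every class, the minimax regret is governed by a Littlestone dimension $d$, with no further dependence on the number of arms. For the first arm above $\tau$ and the arm closest to $\tau$, it lies between $\sqrt{dT}$ and $\sqrt{dT\log(T/d)}$, and both ends occur. For the $\ell^{\rm th}$ arm above $\tau$, the worst-case order is $d^{1/3}T^{2/3}$. If a rule meets the threshold exactly, the minimax total deviation from $\tau$ is $\Theta(\sqrt{dT})$, the rate of online classification with full information. If none does, the learner pays twice the deviation of the best rule, and the factor two is optimal. We also characterize the rates for i.i.d.\ contexts and for a continuum of arms, up to logarithmic factors.
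\end{abstract}

\section{Introduction}
A physician choosing a dose and a transmitter choosing a rate face the same kind of problem. The options are ordered, the probability of some event (a toxic reaction, a lost packet) grows along the order, and the aim is to operate where this probability meets a target $\tau$. Varude, Chaudhary, Kaushik and Chaporkar \cite{varude} formulate this as a bandit problem with cumulative regret. They consider three threshold objectives, derive asymptotic lower bounds that involve only the arms next to $\tau$, and propose algorithms supported by simulations.

Their model has a single response curve. In the motivating applications the curve changes in every round. Each patient has a different dose--toxicity curve, and the physician sees one noisy outcome at one point of it. What can be learned is a \emph{rule} that maps side information, such as weight and kidney function, to the right dose.

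In this paper we determine what monotonicity is worth in this situation. The curves are unknown, are unrelated across rounds, and follow no parametric model. Without monotonicity nothing could be learned, even with two arms. With it, the problem turns out to be about as hard as learning to answer the question ``is the right arm for context $x$ at most $c$?'' from labelled examples. This holds for every class of rules and any number of arms.

\subsection{Related Work}
For one fixed curve, \cite{varude} apply the asymptotic theory of Graves and Lai \cite{graves}, and Aziz et al.\ \cite{aziz} analyze Thompson sampling. Garivier et al.\ \cite{garivier} and Cheshire et al.\ \cite{cheshire20,cheshire21} study pure exploration. In particular, \cite{cheshire20} obtains the minimax simple regret $\sqrt{\log K/T}$ for $K$ arms.

The fixed-curve problem is a form of noisy binary search. Querying a weighted median and updating the weights multiplicatively goes back to Horstein \cite{horstein} and to Burnashev and Zigangirov \cite{bz}. Karp and Kleinberg \cite{kk} extended the method to arbitrary monotone probabilities, and Gretta and Price \cite{gp} obtained sharp constants. Our algorithms descend from this method. Randomizing between two neighbours at which a prediction changes sign is a device from calibration \cite{foster} and generalized binary search \cite{nowak}.

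Contextual search \cite{liu,lps,sakaue} is the closest line of work with side information, and it also uses weighted medians. There the learner receives comparisons with the target that are flipped at a rate bounded away from $1/2$ or corrupted within a budget, and the usual loss is the distance to the target. Here the signal may be arbitrarily weak, and its strength varies with the arm and the round.

General contextual bandit algorithms pay a factor $\sqrt K$. They also need either to observe the loss \cite{exp4,beygelzimer} or to have a model of the entire curve \cite{squarecb}, and we have neither. Contextual dose finding has been studied for finitely many patient groups under a parametric toxicity model \cite{lee}.

From online learning we use Littlestone's dimension and optimal algorithm \cite{littlestone}, the expert construction of Ben-David et al.\ \cite{bps}, its scale-sensitive version \cite{rst}, and the optimal regret bound of Alon et al.\ \cite{alon}.

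\subsection{Our Contributions}
Let $d\le T$ be the dimension of the rule class, defined in Section~\ref{sec:model}. Up to factors that depend only on $\tau$, we prove the following.
\begin{enumerate}
\item \textbf{Threshold crossing and proximity.} For every class, the minimax regret is between $\sqrt{dT}$ and $\sqrt{dT\log(2T/d)}$ (Theorems~\ref{thm:lb} and~\ref{thm:dim}). Neither bound can be improved in terms of $d$ (Theorems~\ref{thm:log} and~\ref{thm:experts}).
\item \textbf{$\ell^{\rm th}$ arm above or below the threshold.} For $\ell\ge2$, regret $d^{1/3}T^{2/3}$ is achievable for every class and necessary for some (Theorems~\ref{thm:lbrank} and~\ref{thm:rank}).
\item \textbf{Deviation from the threshold.} For every class, the minimax total deviation is of order exactly $\sqrt{dT}$. If the rules are imperfect, one pays in addition twice the deviation of the best rule, and no smaller factor is possible (Theorems~\ref{thm:lb}, \ref{thm:two} and~\ref{thm:dev}). The rate is the same when the direction of monotonicity is unknown, a case raised in \cite{varude} (Lemma~\ref{lem:dir}).
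\item \textbf{Other settings.} For i.i.d.\ contexts a packing dimension takes the place of $d$, and for a continuum of arms a scale-sensitive dimension does. In both cases the bounds match for every class up to a logarithmic factor (Theorems~\ref{thm:lb}, \ref{thm:dim} and~\ref{thm:cont}).
\end{enumerate}

\section{Model and Objectives}\label{sec:model}
The arms are $S=\{1,\dots,K\}$. The threshold $\tau\in(0,1)$ and the horizon $T$ are known, and $w=\min\{\tau,1-\tau\}$. In round $t$ the environment chooses a context $x_t\in\X$ and a curve $\mu_t:S\to[0,1]$. Both may depend on all earlier rounds. The policy $\pi$ sees $x_t$, pulls an arm $k_t$, and observes $X_t\in[0,1]$ with conditional mean $\mu_t(k_t)$.

We write $\E_t$ for expectation given the earlier rounds, $x_t$ and $\mu_t$. Logarithms are natural, $C$ denotes absolute constants, and all maps are assumed measurable.

We describe the three objectives of \cite{varude} through \emph{breakpoints}. For a nondecreasing curve $\mu$, set $b(0)=0$ and $b(K)=1$, and for $0<c<K$ define $b(c)$ as follows.

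(i) \emph{Threshold crossing} (the first arm above $\tau$): $b(c)=\mu(c)$.

(ii) \emph{$\ell^{\rm th}$ arm above $\tau$}: $b(c)=\mu(c-\ell+1)$, where $\mu(j)=0$ for $j<1$.

(iii) \emph{Threshold proximity} (the arm closest to $\tau$): $b(c)=(\mu(c)+\mu(c+1))/2$.

\noindent In each case $b$ is nondecreasing, and arm $k$ is \emph{optimal} if $b(k-1)\le\tau\le b(k)$. This agrees with \cite{varude} apart from ties and targets that fall outside $S$. As observed there, reversing the arms and replacing $(X_t,\tau)$ by $(1-X_t,1-\tau)$ turns ``below'' into ``above''. We therefore treat only arms above $\tau$.

\subsection{Monotonic Structure}
Every $\mu_t$ is nondecreasing. The policy knows a class $\F$ of at least two distinct \emph{rules} $f:\X\to S$. We measure the size of $\F$ in two ways.

A \emph{$\gamma$-tree} is a complete binary tree whose internal nodes carry pairs $(x,c)\in\X\times\mathbb R$, with the following property. For every root-to-leaf path, some $f\in\F$ has $f(x)\le c$ at each node where the path turns left and $f(x)\ge c+\gamma$ at each node where it turns right. Let $d_\gamma(\F)$ be the supremum of the depths of $\gamma$-trees, with $d_\gamma(\emptyset)=-1$. This is the sequential fat-shattering dimension \cite{rst}. For arms in $S$ we use $d=d_1(\F)$. Put
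\[
h(k,c)=\begin{cases}+1&\text{if }k\le c,\\-1&\text{if }k>c.\end{cases}
\]
Then $d$ is the Littlestone dimension of the classifiers $(x,c)\mapsto h(f(x),c)$, $f\in\F$.

The \emph{packing dimension} $\diid$ is the supremum of the integers $n$ for which there are $2^n$ rules and a finitely supported distribution on $\X$ under which any two of them disagree with probability at least $1/4$.

\subsection{Regret Definition}
The gap of an arm is the amount by which the threshold must move to make that arm optimal:
\[
\Delta_t(k)=\big(b_t(k-1)-\tau\big)_++\big(\tau-b_t(k)\big)_+ .
\]
The regret of a policy and the loss of a rule are
\[
R^\pi(T)=\sum_{t\le T}\E\,\Delta_t(k_t),\qquad L(f)=\sum_{t\le T}\E\,\Delta_t(f(x_t)).
\]
We also study the total \emph{deviation}
\[
V^\pi(T)=\sum_{t\le T}\E|\mu_t(k_t)-\tau|,\qquad V(f)=\sum_{t\le T}\E|\mu_t(f(x_t))-\tau| .
\]
An environment is \emph{realizable} if $L(f)=0$ for some $f\in\F$, and \emph{exact} if $V(f)=0$ for some $f\in\F$. Let $R^*(T)$ be the minimax regret over realizable environments and $V^*(T)$ the minimax deviation over exact ones. The subscript ``iid'' restricts the contexts to be i.i.d.\ from an unknown distribution.

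For the proximity objective the two criteria are related by
\begin{equation}\label{eq:rel}
\Delta(k)\le|\mu(k)-\tau|\le\min_j|\mu(j)-\tau|+2\Delta(k).
\end{equation}
The first inequality holds because $b(k-1)\le\mu(k)\le b(k)$. For the second, suppose $\mu(k)\ge\tau$. Arms $j\ge k$ are no closer to $\tau$, and arms $j<k$ satisfy $\tau-\mu(j)\ge\tau-\mu(k-1)\ge\mu(k)-\tau-2\Delta(k)$. The other case is symmetric.

The regret in \cite{varude} charges $|\mu(k^*)-\mu(k)|$, where $k^*$ is the optimal arm. Its worst case is linear in $T$. For example, under objective (i) the curves $(0,\tau+\delta,1)$ and $(0,\tau-\delta,1)$ cannot be told apart for small $\delta$, and every wrong arm costs at least $w-\delta$. If all breakpoints are at least $\kappa$ away from $\tau$, that regret is at most $R^\pi(T)/\kappa$, so our upper bounds apply to it.

\section{Minimax Lower Bounds on Regret}
All rewards in this section are Bernoulli. We write $I(a,b)$ for the Bernoulli Kullback--Leibler divergence and $\MI$ for mutual information. We use $I(a,\tau)\le(a-\tau)^2/(\tau(1-\tau))\le(a-\tau)^2/w^2$.

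Fix an integer $1\le n\le T$. We hide a random rule $F$ in one of two ways.
\begin{itemize}
\item \emph{Tree environment.} Draw a uniform path $Z=(Z_1,\dots,Z_n)$ in a $\gamma$-tree of depth $n$, and let $F$ be its rule. Split the rounds into $n$ consecutive phases of length at least $\lfloor T/n\rfloor$. Phase $i$ shows the context of the $i^{\rm th}$ node of the path.
\item \emph{Packing environment.} Draw $F$ uniformly from $2^n$ rules as in the definition of $\diid$, and draw the contexts independently from the associated distribution. Here $\gamma=1$.
\end{itemize}
In both, $\mu_t$ is a fixed function of $F(x_t)$. Round $t$ is a \emph{miss} if $|k_t-F(x_t)|\ge\gamma/2$. For arms in $S$ and $\gamma=1$, this means $k_t\ne F(x_t)$.

\begin{lemma}\label{lem:info}
Suppose that $\sum_t\E\,I(\mu_t(k_t),\nu(k_t))\le n/8$ for some fixed curve $\nu$. Then the expected number of misses is at least $T/80$.
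\end{lemma}
\begin{proof}
Include the policy's random seed in the history. Given the past and $k_t$, the information in $X_t$ about the hidden variable is on average at most $\E\,I(\mu_t(k_t),\nu(k_t))$, because mutual information is the least expected divergence to a reference law.

Consider the tree environment. Let $H_i$ be the history at the end of phase $i$, and let $J_i$ be the part of the sum in the hypothesis that belongs to phase $i$. The context of phase $i$ is determined by $Z_{<i}$. The chain rule therefore gives
\[
\MI(Z_i;H_i\mid Z_{<i})+\MI(Z_{>i};H_i\mid Z_{\le i})=\MI(Z_{\ge i};H_i\mid Z_{<i})\le\MI(Z_{\ge i};H_{i-1}\mid Z_{<i})+J_i .
\]
Write $m_i=\MI(Z_i;H_i\mid Z_{<i})$. Summing over $i$ telescopes to $\sum_im_i\le n/8$.

Let $(x,c)$ be the node of phase $i$. In a round of this phase, guess that $Z_i$ is a left turn exactly when $k_t<c+\gamma/2$. The guess is correct unless the round is a miss. By Pinsker's inequality it is correct with probability at most $1/2+\sqrt{m_i/2}$. Since $\sum_i\sqrt{m_i/2}\le n/4$, the expected number of misses is at least $\lfloor T/n\rfloor n/4\ge T/8$.

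Now consider the packing environment and put $N=2^n$. The history has information at most $n/8<(\log N)/4$ about $F$. An estimator that is correct with probability at least $0.9$ would need information at least $I(0.9,1/N)\ge0.9\log N-0.33>(\log N)/4$. Given the history, the choice in round $t$ is a function $\phi_t$ of the fresh context. If $\phi_t$ disagrees with $F$ on a set of probability less than $1/8$, then $F$ is the packing rule nearest to $\phi_t$. This happens with probability less than $0.9$, so each round is a miss with probability at least $1/80$.
\end{proof}

\begin{theorem}[Lower bound for every rule class]\label{thm:lb}
For threshold crossing and for threshold proximity,
\[
R^*(T)\ge\frac{w}{640}\sqrt{T\min\{d,T\}},\qquad R^*_{\rm iid}(T)\ge\frac{w}{640}\sqrt{T\min\{\diid,T\}} .
\]
The same bounds hold for $V^*(T)$ and $V^*_{\rm iid}(T)$.
\end{theorem}
\begin{proof}
Use the tree environment with $\gamma=1$ and $n=\min\{d,T\}$, or the packing environment with $n=\min\{\diid,T\}$. Put $\epsilon=(w/4)\sqrt{n/T}$. Let $\mu_t(k)=\tau-\epsilon$ for $k<F(x_t)$ and $\mu_t(k)=\tau+\epsilon$ for $k>F(x_t)$. Give the arm $F(x_t)$ mean $\tau+\epsilon$ for threshold crossing, and mean $\tau$ otherwise.

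Then $F$ has zero loss, and zero deviation in the second case. Every miss costs at least $\epsilon/2$ under the relevant criterion. Lemma~\ref{lem:info} applies with $\nu\equiv\tau$, because $T\epsilon^2/w^2=n/16$. The cost averaged over $F$ is therefore at least $\epsilon T/160$.
\end{proof}

In particular, a class of infinite dimension forces linear regret. When no arm sits exactly at the threshold, there is a second difficulty: the policy must pull a neighbouring arm to check whether it is better. The next theorem shows that this can cost a logarithm.

\begin{theorem}[The logarithm is necessary]\label{thm:log}
Let $d\ge6$ and $T\ge10^4d$. There is a class of dimension $d$ with $K=2$ such that, for threshold crossing and for threshold proximity,
\[
R^*(T)\ge R^*_{\rm iid}(T)\ge\frac{w}{1100}\sqrt{dT\log(T/d)} .
\]
\end{theorem}
\begin{proof}
Let $M$ be the largest power of two for which $r=\lfloor(d/2)\log M\rfloor$ satisfies $M^2r\le T$. Then $M\ge64$ and $T\le8M^2r$. It follows that $T/d\le M^3$ and $r\ge(d/9)\log(T/d)$.

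The contexts are pairs $(u,z)\in\mathbb F_M^d\times\mathbb F_M$, drawn independently and uniformly. For $v\in\mathbb F_M^d$, let $f_v(u,z)=1$ if $\langle u,v\rangle=z$, and $f_v(u,z)=2$ otherwise. Along the leftmost path of a $1$-tree, the consistent vectors $v$ form a strictly decreasing chain of nonempty affine subspaces, so the depth is at most $d$. The contexts $(e_i,0)$ give a tree of depth $d$. The events $\{f_v(x_t)=1\}$ have probability $1/M$ and are pairwise independent as $v$ varies.

Draw the hidden $v$ uniformly, and call round $t$ \emph{special} if $f_v(x_t)=1$. Arm 2 always has mean $\tau+w/4$. Arm 1 has mean $\tau+w/8$ in special rounds and $\tau-w/2$ in the others. Under both objectives $f_v$ is optimal and a miss costs at least $w/8$. Let $G$ be the number of special rounds. Let $A$ and $B$ be the numbers of pulls of arm 1 in special and in other rounds. The number of misses is $B+(G-A)$.

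Let $\Pp_0$ be the law under which arm 1 always has mean $\tau-w/2$. For each $v$, let $A_v(t)$ count the rounds $s\le t$ with $k_s=f_v(x_s)=1$. Let $\Lambda_v(t)$ be the likelihood ratio of the first $t$ rounds under $v$ against $\Pp_0$. Each counted round multiplies it by at most $9/4<e$, and other rounds leave it unchanged. Hence
\[
\zeta_t(v):=M^{-d}\Lambda_v(t-1)\one\{A_v(t-1)<r\}\le M^{-d}e^r\le M^{-3}.
\]
Put $W_t=\sum_v\zeta_t(v)$ and $Y_t=\sum_v\zeta_t(v)\one\{f_v(x_t)=1\}$. A change of measure gives
\begin{equation}\label{eq:com}
\sum_t\E_0[Y_t\one\{k_t=1\}]=\E\min\{A,r\},\qquad\sum_t\E_0[W_t\one\{k_t=1\}]\le\E B+r .
\end{equation}
Given the first $t-1$ rounds, $Y_t$ has mean $y=W_t/M$. By pairwise independence its variance is at most $yM^{-3}$. If $y=0$ then $Y_t=0$. Otherwise $(Y_t-3y)^2\ge0$ rearranges to $Y_t\le2y+(Y_t-y)^2/(4y)$. Substituting in \eqref{eq:com},
\[
r\,\Pp(A\ge r)\le\frac{2(\E B+r)}{M}+\frac{T}{4M^3}\le\frac{2\,\E B+4r}{M}.
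\]
Suppose $\E B\le Mr/16$. Then $\Pp(A\ge r)\le1/4$. The variable $G$ is binomial with mean at least $Mr$, so Chebyshev's inequality gives $\Pp(G<Mr/2)\le1/4$. Thus $G-A\ge Mr/4$ with probability at least $1/2$.

In either case the expected number of misses is at least $Mr/16\ge\sqrt{Tr/8}/16$. Multiplying by $w/8$ and using the lower bound on $r$ completes the proof.
\end{proof}

All gaps in this construction are of constant size, so the bound also holds for the regret of \cite{varude}. The logarithmic regret studied there is thus not available uniformly once side information is present. The proof uses only that arm 2 is uninformative. Giving it mean $\tau$ shows that the logarithm is also needed in the bound of \cite{beygelzimer} for two-armed contextual bandits over VC classes.

\begin{theorem}[Lower bound for the $\ell^{\rm th}$ arm above the threshold]\label{thm:lbrank}
Let $\ell\ge2$, $K\ge\ell+2$ and $1\le d\le T$. There is a class of dimension $d$ with $R^*(T)\ge(w/80)\,d^{1/3}T^{2/3}$.
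\end{theorem}
\begin{proof}
Take all maps from $d$ contexts to $\{\ell+1,\ell+2\}$, and use the tree environment with $n=d$ and $\gamma=1$. Put $\epsilon=w(d/T)^{1/3}$. Let $\mu_t(1)=\tau-w$ and $\mu_t(k)=\tau+w$ for $k\ge3$. Let $\mu_t(2)=\tau+\epsilon$ if $F(x_t)=\ell+1$, and $\mu_t(2)=\tau-\epsilon$ otherwise.

Then $F$ is optimal and every miss costs at least $\epsilon$. A pull of arm 2 costs at least $\tau-\mu_t(3-\ell)\ge w$. If arm 2 is pulled more than $dw^2/(8\epsilon^2)$ times in expectation, the regret is at least $(w/8)d^{1/3}T^{2/3}$. Otherwise Lemma~\ref{lem:info} applies, with $\nu(2)=\tau$ and $\nu=\mu_t$ on the other arms, and the regret is at least $\epsilon T/80$.
\end{proof}

The exponent changes because the informative arm is no longer a candidate for the optimal arm. Our last lower bound concerns environments in which no rule is exact.

\begin{theorem}[Lower bound for imperfect rules]\label{thm:two}
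Let $K=2$ and let $\F$ consist of the two constant rules. For every $\beta<2$ there is $c>0$ such that, for every $T$ and every policy, some environment with i.i.d.\ curves has $V^\pi(T)\ge\beta\min_fV(f)+cT$.
\end{theorem}
\begin{proof}
Take $\delta\in(0,w)$ so small that $q=2\delta/(\delta+w)<2-\beta$. In the first environment the curve is $(\tau-\delta,\tau+w)$ with probability $q$ and $(\tau-\delta,\tau-\delta)$ otherwise. In the second it is $(\tau-w,\tau+\delta)$ with probability $q$ and $(\tau+\delta,\tau+\delta)$ otherwise.

In both, the arms return independent Bernoulli rewards with means $\tau-\delta$ and $\tau+\delta$, so the policy behaves identically. The expected deviations of the two arms are $\delta$ and $(3-2q)\delta$ in the first environment, and they are exchanged in the second. So $\min_fV(f)=\delta T$ in both, while the average of $V^\pi(T)$ over the two is $(2-q)\delta T$.
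\end{proof}

\section{Algorithms}
We give three algorithms: Median Sampling in Monotonic Bandits (MSMB) for objectives (i) and (iii), Ranked Balanced Sampling in Monotonic Bandits (RBSMB) for objective (ii), and Balanced Sampling in Monotonic Bandits (BSMB) for the deviation.

In each round they form scores $p(c)\in[-1,1]$ expressing the belief that the optimal arm is at most $c$, with $p(0)=-1$ and $p(K)=1$. An arm $m$ is \emph{balanced} if $p(m-1)<0\le p(m)$. Bisection finds such an arm with $\lceil\log_2K\rceil$ evaluations, even if $p$ is not monotone. The next lemma explains why $K$ disappears from the regret: only the two breakpoints of a balanced arm need to be estimated.

\begin{lemma}\label{lem:cut}
Let $m$ be balanced and put $g(c)=b(c)-\tau$. For every arm $k$,
\[
\sum_{c\in\{m-1,m\}}g(c)\big(h(k,c)-p(c)\big)+4\Delta(k)\ \ge\ \max\Big\{\Delta(m),\ \sum_{c\in\{m-1,m\}}\big(1-|p(c)|\big)|g(c)|\Big\}.
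\]
\end{lemma}
\begin{proof}
Suppose $g(c)h(k,c)<0$. If $k\le c$, then $\Delta(k)\ge\tau-b(k)\ge\tau-b(c)=|g(c)|$. If $k>c$, then $\Delta(k)\ge b(k-1)-\tau\ge|g(c)|$. So $g(c)h(k,c)\ge|g(c)|-2\Delta(k)$ in all cases, and the left side is at least
\[
\sum_{c\in\{m-1,m\}}\big(|g(c)|-g(c)p(c)\big).
\]
Each summand is at least $(1-|p(c)|)|g(c)|$. Since $p(m-1)<0\le p(m)$, the two summands are also at least $g(m-1)_+$ and $(-g(m))_+$, whose sum is $\Delta(m)$.
\end{proof}

We use two published results.

\emph{Exponential weights} \cite{exp4,cbl}. Let $N$ experts have losses with $|\eta\,l_t(e)|\le1$, and let $Q_t(e)$ be the distribution proportional to $\exp(-\eta\sum_{s<t}l_s(e))$. Then for every expert $e$,
\begin{equation}\label{eq:hedge}
\sum_t\big(\langle Q_t,l_t\rangle-l_t(e)\big)\le\frac{\log N}{\eta}+\eta\sum_t\langle Q_t,l_t^2\rangle .
\end{equation}

\emph{Online classification} \cite{alon}. Consider a class of $\pm1$-valued functions with Littlestone dimension $d\ge1$. There is a classifier that computes a $[-1,1]$-valued predictor $p_i$ from the first $i-1$ examples, such that
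\begin{equation}\label{eq:online}
\sum_{i\le n}y_i\big(\phi(z_i)-p_i(z_i)\big)\le\rho(n),\qquad\rho(n)=C\sqrt{dn},
\end{equation}
for all $n$, all examples $(z_i,y_i)$ with $y_i=\pm1$, and all $\phi$ in the class. The result in \cite{alon} is stated for a randomized learner with a known horizon. To obtain \eqref{eq:online}, take its mean prediction and restart it on blocks of doubling length. An unfinished block can be padded with examples labelled by $\phi$, which does not decrease the sum.

\subsection{Threshold Crossing and Threshold Proximity}
MSMB takes advice from $N$ experts, each of which names an arm at the start of every round. It pulls their weighted median or one of its two neighbours. Write $b(c)=\omega\mu(c)+(1-\omega)\mu(c+1)$ for $0<c<K$, where $\omega=1$ for objective (i) and $\omega=1/2$ for objective (iii).

\begin{algorithm}[ht]
\caption{Median Sampling in Monotonic Bandits (MSMB)}
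\begin{algorithmic}[1]
\STATE $\eta\leftarrow\min\{1/8,\sqrt{\log N/(5T)}\}$, and $Q_1\leftarrow$ the uniform distribution on the experts
\FOR{$t=1$ \textbf{to} $T$}
\STATE Receive the advice $a_t(e)$ and set $p(c)\leftarrow\sum_eQ_t(e)h(a_t(e),c)$
\STATE $m\leftarrow$ a balanced arm, \ $q_-\leftarrow Q_t\{e:a_t(e)<m\}$, \ $q_+\leftarrow Q_t\{e:a_t(e)>m\}$
\STATE $P(m\pm1)\leftarrow q_\pm/2+\eta$ for each neighbour in $S$, and $P(m)\leftarrow$ the remaining mass
\STATE Pull $k_t\sim P$ and set $\xi(k_t)\leftarrow(X_t-\tau)/P(k_t)$, with $\xi(k)\leftarrow0$ for $k\ne k_t$
\STATE $\hat g(c)\leftarrow\omega\xi(c)+(1-\omega)\xi(c+1)$
\STATE $\hat l_t(k)\leftarrow\hat g(m)\one\{k>m\}-\hat g(m-1)\one\{k<m\}$
\STATE $Q_{t+1}(e)\propto Q_t(e)\exp\big(-\eta\,\hat l_t(a_t(e))\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret of MSMB]\label{thm:experts}
Let $a_t$ be an arm determined by the earlier rounds and $x_t$. Suppose that, almost surely, some expert advises $a_t$ in every round $t\le T$. Then in every environment, for objectives (i) and (iii),
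\[
R^\pi(T)\le5\sum_{t\le T}\E\,\Delta_t(a_t)+11\sqrt{T\log N}.
\]
In particular, $R^*(T)\le11\sqrt{T\log|\F|}$ for a finite class.
\end{theorem}
\begin{proof}
The claim is trivial if $N=1$ or $\log N>5T/64$, so assume $0<\eta=\sqrt{\log N/(5T)}\le1/8$. Fix a round. Since $m$ is balanced, $q_\pm\le1/2$, $1-|p(m-1)|=2q_-$ and $1-|p(m)|=2q_+$. It follows that $P(m)\ge1/4$.

The breakpoint $b(m-1)$ is an endpoint of the interval of arm $m-1$, so $\Delta_t(m-1)\le|g(m-1)|$. Likewise $\Delta_t(m+1)\le|g(m)|$. Let $\Gamma$ be the left side of Lemma~\ref{lem:cut} for $k=a_t$. Then
\[
\E_t\Delta_t(k_t)\le\Delta_t(m)+\tfrac12\big(q_-|g(m-1)|+q_+|g(m)|\big)+2\eta\le\tfrac54\Gamma+2\eta .
\]
For $c\in\{m-1,m\}$ with $0<c<K$, both arms $c$ and $c+1$ have positive probability, so $\E_t\hat g(c)=g(c)$. The values $c=0$ and $c=K$ never enter $\hat l_t$. Hence for every arm $k$,
\[
\sum_{c\in\{m-1,m\}}g(c)h(k,c)=g(m)-g(m-1)-2\,\E_t\hat l_t(k).
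\]
Put $l_t(e)=\hat l_t(a_t(e))$. Averaging the last identity over the experts and subtracting gives
\[
\Gamma=2\,\E_t\big[\langle Q_t,l_t\rangle-\hat l_t(a_t)\big]+4\Delta_t(a_t).
\]

Every arm that can be pulled has probability at least $\eta$, so $|\eta l_t|\le1$. If $m>1$,
\[
q_-\,\E_t\hat g(m-1)^2\le\frac{\omega^2q_-}{P(m-1)}+\frac{(1-\omega)^2q_-}{P(m)}\le2 .
\]
Similarly $q_+\E_t\hat g(m)^2\le2$, so $\E_t\langle Q_t,l_t^2\rangle\le4$. Apply \eqref{eq:hedge} on each sample path to an expert that advises $a_1,\dots,a_T$, and take expectations:
\[
R^\pi(T)\le5\sum_t\E\,\Delta_t(a_t)+\frac52\Big(\frac{\log N}{\eta}+4\eta T\Big)+2\eta T .
\]
Substituting $\eta$ finishes the proof.
\end{proof}

The next two lemmas replace an infinite class by finitely many experts. The first adapts the construction of \cite{bps,rst}. An expert records only the direction of each correction, so the count does not involve $K$.

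\begin{lemma}\label{lem:cover}
Let $\F$ be a uniformly bounded class of real-valued rules with $n=d_\gamma(\F)\le T$. There are $N\le(2eT/n)^n$ experts ($N=1$ if $n=0$), advising multiples of $\gamma$, with the following property. For every $f\in\F$ and all contexts, some expert advises a sequence $a_1,\dots,a_T$ such that $a_t$ depends only on $f,x_1,\dots,x_t$, and $|a_t-f(x_t)|<\gamma$ in all but at most $n$ rounds.
\end{lemma}
\begin{proof}
For nonempty $U\subseteq\F$, let $a(U,x)$ be the least multiple $a$ of $\gamma$ with $d_\gamma(\{f\in U:f(x)\le a\})=d_\gamma(U)$. Put
\[
U^-=\{f\in U:f(x)\le a-\gamma\},\qquad U^+=\{f\in U:f(x)\ge a+\gamma\}.
\]
Both sets have smaller dimension than $U$. For $U^-$ this follows from the minimality of $a$. For $U^+$ it holds because otherwise the root $(x,a)$ would give a tree of depth $d_\gamma(U)+1$.

Given $f$, start with $U=\F$ and let $a_t=a(U,x_t)$. Whenever $f$ lies in $U^-$ or $U^+$, replace $U$ by that set after the round. As $f$ stays in $U$, there are at most $n$ replacements, and $|a_t-f(x_t)|<\gamma$ in every other round.

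An expert runs this procedure with a prescribed list of at most $n$ rounds and signs, skipping any replacement that would make $U$ empty. There are $\sum_{i\le n}\binom Ti2^i\le(2eT/n)^n$ lists.
\end{proof}

Let $G(n)$ be the largest number of distinct restrictions of $\F$ to a set of at most $n$ contexts.

\begin{lemma}\label{lem:growth}
For all $n\ge1$, $\log G(n)\le C\diid\log^2(n+1)$.
\end{lemma}
\begin{proof}
Write $D=\diid\ge1$ and fix a set of at most $n$ contexts. Choose a maximal family of rules that pairwise disagree on at least a quarter of this set. It has fewer than $2^{D+1}$ members, which we call centres. Every rule disagrees with some centre on fewer than $n/4$ contexts.

Fix a centre $f_0$, and suppose that the sets $\{x:f(x)\ne f_0(x)\}$ shatter $v$ contexts. By the Gilbert--Varshamov bound there are at least $e^{v/8}$ subsets of these contexts with pairwise symmetric differences of size at least $v/4$. The corresponding rules disagree on those symmetric differences. So $e^{v/8}<2^{D+1}$ and $v\le12D$. By Sauer's lemma there are at most $(n+1)^{12D}$ disagreement sets.

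A restriction is specified by a centre, a disagreement set, and its values on that set. Therefore $G(n)\le2^{D+1}(n+1)^{12D}G(\lfloor n/4\rfloor)$. Iterating down to $G(0)=1$ proves the claim.
\end{proof}

\begin{theorem}[Upper bound for every rule class]\label{thm:dim}
Consider objective (i) or (iii).

(a) If $d\le T$, there is a policy such that, in every environment and for every $f\in\F$,
\[
R^\pi(T)\le5L(f)+16\sqrt{dT\log(2eT/d)} .
\]

(b) There is a policy such that, in every environment with i.i.d.\ contexts and for every $f\in\F$,
\[
R^\pi(T)\le5L(f)+C\sqrt{T\log G(2T)} .
\]
Consequently $R^*_{\rm iid}(T)$ and $V^*_{\rm iid}(T)$ are at most $C\sqrt{\diid T}\,\log(2T)$.
\end{theorem}
\begin{proof}
(a) Run MSMB with the experts of Lemma~\ref{lem:cover} for $\gamma=1$. Their advice lies in $S$, and $a_t=f(x_t)$ in all but at most $d$ rounds. Theorem~\ref{thm:experts} gives the bound $5L(f)+5d+11\sqrt{dT\log(2eT/d)}$, and $d\le\sqrt{dT}$.

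(b) Play any arm in round 1. For $n=1,2,4,\dots$, restart MSMB on rounds $n+1,\dots,\min\{2n,T\}$. As in \cite{beygelzimer}, take as experts one rule for each restriction of $\F$ to $x_1,\dots,x_n$. Let $f'$ be the expert that agrees with $f$ there, and let $\Xi$ count their disagreements on the next $n$ contexts.

Exchanging $x_i$ and $x_{n+i}$ independently with probability $1/2$ does not change the law of the contexts. There are at most $G(2n)$ restrictions to these $2n$ contexts. One that differs from $f$ in at least $j$ positions has all of them in the second half with probability at most $2^{-j}$. So $\Pp(\Xi\ge j)\le G(2n)2^{-j}$, and
\[
\E\,\Xi\le\min\{n,\ \log_2G(2n)+2\}\le C\sqrt{n\log G(2n)} .
\]
Apply Theorem~\ref{thm:experts} with $a_t=f'(x_t)$ and sum over $n$. The last statement follows from Lemma~\ref{lem:growth} and \eqref{eq:rel}.
\end{proof}

\subsection{The $\ell^{\rm th}$ Arm Above the Threshold}
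The remaining algorithms use a classifier satisfying \eqref{eq:online} for the functions $(x,c)\mapsto h(f(x),c)$. In round $t$, the score $p(c)$ for $0<c<K$ is its current prediction at $(x_t,c)$. For objective (ii), the breakpoints of a balanced arm must be measured at distant arms, so RBSMB measures them only occasionally.

\begin{algorithm}[ht]
\caption{Ranked Balanced Sampling in Monotonic Bandits (RBSMB)}
\begin{algorithmic}[1]
\STATE $\alpha\leftarrow(d/T)^{1/3}$
\FOR{$t=1$ \textbf{to} $T$}
\STATE $m_t\leftarrow$ a balanced arm
\STATE With probability $1-\alpha$, pull $m_t$ and go to the next round
\STATE Draw $c_t$ uniformly from $\{m_t-1,m_t\}$
\STATE If $\ell\le c_t<K$, pull arm $c_t-\ell+1$ and set $X\leftarrow X_t$; otherwise pull $m_t$ and set $X\leftarrow0$
\STATE If $0<c_t<K$, draw $y_t\in\{\pm1\}$ with mean $X-\tau$ and give $((x_t,c_t),y_t)$ to the classifier
\ENDFOR
\end{algorithmic}
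\end{algorithm}

\begin{theorem}[Regret of RBSMB]\label{thm:rank}
Let $d\le T$. For objective (ii), in every environment and for every $f\in\F$,
\[
R^\pi(T)\le4L(f)+Cd^{1/3}T^{2/3}.
\]
\end{theorem}
\begin{proof}
A label given at $c_t=c$ has conditional mean $b_t(c)-\tau$. For $c\in\{0,K\}$ we have $h(f(x_t),c)=p(c)$, so omitting those examples changes no sum. By Lemma~\ref{lem:cut}, round $t$ contributes at least $(\alpha/2)\big(\Delta_t(m_t)-4\Delta_t(f(x_t))\big)$ in conditional expectation to the left side of \eqref{eq:online}.

The expected number of examples is at most $\alpha T$. Jensen's inequality gives
\[
\sum_t\E\,\Delta_t(m_t)\le4L(f)+\frac{2}{\alpha}\,C\sqrt{d\alpha T}.
\]
The rounds with $k_t\ne m_t$ add at most $\alpha T$ in expectation.
\end{proof}

\subsection{Deviation from the Threshold}
For the deviation no separate exploration is needed. BSMB always pulls a balanced arm. It assigns the outcome to one of the two neighbouring values of $c$, chosen so that the classifier gains nothing on average.

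\begin{algorithm}[ht]
\caption{Balanced Sampling in Monotonic Bandits (BSMB)}
\begin{algorithmic}[1]
\FOR{$t=1$ \textbf{to} $T$}
\STATE Pull a balanced arm $m$ and draw $y_t\in\{\pm1\}$ with mean $X_t-\tau$
\STATE Independently draw $c_t\in\{m-1,m\}$ so that $p(c_t)$ has mean $0$
\STATE If $0<c_t<K$, give $((x_t,c_t),y_t)$ to the classifier
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Deviation of BSMB]\label{thm:dev}
Suppose the classifier satisfies the inequality in \eqref{eq:online} with some nondecreasing $\rho$. Then in every environment and for every $f\in\F$,
\[
V^\pi(T)\le2V(f)+\rho(T).
\]
Hence $(w/640)\sqrt{dT}\le V^*(T)\le C\sqrt{dT}$ for every class with $d\le T$.
\end{theorem}
\begin{proof}
Fix a round and put $k=f(x_t)$, $g=\mu_t(m)-\tau$ and $s=\E_th(k,c_t)\in[-1,1]$. Then $s=1$ if $k<m$, and $s=-1$ if $k>m$. The variables $y_t$ and $c_t$ are conditionally independent, and $\E_tp(c_t)=0$. Therefore
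\[
\E_t\big[y_t\big(h(k,c_t)-p(c_t)\big)\big]=gs .
\]
We claim that $|g|\le gs+2|\mu_t(k)-\tau|$. This is clear if $gs=|g|$. Otherwise either $g>0$ and $k\ge m$, or $g<0$ and $k\le m$. In both cases monotonicity gives $|\mu_t(k)-\tau|\ge|g|$, and $gs\ge-|g|$ proves the claim.

The rounds with $c_t\in\{0,K\}$ have $h(k,c_t)=p(c_t)$. Summing the claim over $t$ and applying \eqref{eq:online} gives the upper bound. The lower bound is Theorem~\ref{thm:lb}.
\end{proof}

BSMB makes $O(\log K)$ predictions and at most one update per round, so an efficient classifier gives an efficient policy. The argument also works when the direction of monotonicity has to be learned, even if it depends on the context.

\begin{lemma}\label{lem:dir}
Consider a class of pairs $(\sigma,f)$ with $\sigma:\X\to\{\pm1\}$. Suppose a classifier has regret bound $\rho$ for the functions $(x,c)\mapsto\sigma(x)h(f(x),c)$, $1\le c\le K$. Then one policy achieves $V^\pi(T)\le2V(f)+\rho(T)$ for every pair such that each $\sigma(x_t)\mu_t$ is nondecreasing. In particular, if all curves have the same unknown direction, the minimax deviation is still of order $\sqrt{dT}$.
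\end{lemma}
\begin{proof}
Take $p(1),\dots,p(K)$ from the classifier and set $p(0)=-p(K)$. Some arm $m$ then has $p(m-1)p(m)\le0$. Run BSMB with this arm and give the classifier every example, entering $((x_t,0),y_t)$ as $((x_t,K),-y_t)$. Since $h(k,0)=-h(k,K)$, round $t$ contributes $y_t\big(\sigma(x_t)h(k,c_t)-p(c_t)\big)$ to \eqref{eq:online}. Its conditional mean is $\sigma(x_t)gs$. The proof of Theorem~\ref{thm:dev} now applies to the nondecreasing function $\sigma(x_t)(\mu_t-\tau)$.

For constant $\sigma$, run one classifier for each sign and average their predictions by exponential weights with $\eta=T^{-1/2}$. By \eqref{eq:hedge}, the regret on at most $T$ examples is at most $C\sqrt{dT}+2\sqrt T$.
\end{proof}

Some predictable order is indispensable. Suppose one arm always has mean $\tau$, and another has mean $\tau\pm w$ with a fresh random sign in each round. Their Bernoulli rewards have the same law, so every policy has linear deviation for one labelling of the two arms.

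\section{Applications}
\emph{A fixed curve.} The model of \cite{varude} has one context and $K$ constant rules, so $d=\lfloor\log_2K\rfloor$. The environments in Theorem~\ref{thm:lb} then use one fixed curve. With Theorem~\ref{thm:experts}, the minimax regret for objectives (i) and (iii) is of order $\sqrt{T\log K}$ when $\log K\le T$. This class attains the lower end $\sqrt{dT}$ of our range. The upper bound remains valid if the curve changes arbitrarily while the optimal arm stays fixed.

\emph{A changing channel.} Let $x_t=t$, and let $\F$ contain the arm sequences with at most $s$ changes. Then $|\F|\le(KT)^{s+1}$, and the regret for objectives (i) and (iii) is at most $11\sqrt{(s+1)T\log(KT)}$. Only changes of the optimal arm are counted.

\emph{A dosing formula.} Let $f_\theta(x)$ be $\langle\theta,x\rangle$ rounded up and clipped to $S$, where $\theta,x\in\mathbb R^p$. The restriction of $f_\theta$ to $n$ contexts is determined by $n(K-1)$ linear inequalities in $\theta$, so $G(n)\le(nK)^p$. For i.i.d.\ patients, Theorem~\ref{thm:dim}(b) gives regret $O(\sqrt{pT\log(KT)})$ with no model of the individual curves.

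\emph{A continuum of doses.} Let the arms be $[0,1]$, let the rules take values in $[0,1]$, and let the curves be nondecreasing and $1$-Lipschitz. Define
\[
\epsilon_T=\inf\{\gamma>0:d_\gamma(\F)\le T\gamma^2\}\in(0,1].
\]

\begin{theorem}[Continuum of arms]\label{thm:cont}
For every class,
\[
\frac{w}{640}\,T\epsilon_T\le V^*(T)\le C\,T\epsilon_T\sqrt{\log(e/\epsilon_T)} .
\]
\end{theorem}
\begin{proof}
For the lower bound, take $\gamma=\epsilon_T/2$ and $n=\min\{d_\gamma(\F),T\}\ge T\gamma^2$. Put $\epsilon=w\gamma/4$. In the tree environment, let $\mu_t(a)-\tau$ equal $a-F(x_t)$ clipped to $[-\epsilon,\epsilon]$. The rule $F$ is exact, and a miss has deviation $\epsilon$. Lemma~\ref{lem:info} applies with $\nu\equiv\tau$, since its proof does not use that the arm set is finite. Thus $V^*(T)\ge\epsilon T/80$.

For the upper bound we may assume $\epsilon_T<1/2$. Choose $\gamma\in(\epsilon_T,2\epsilon_T]$ with $1/\gamma$ a power of two, so that $n=d_\gamma(\F)\le T\gamma^2$. Run MSMB for the proximity objective on the multiples of $\gamma$ in $[0,1]$, with the experts of Lemma~\ref{lem:cover}. Then $\log N\le T\gamma^2\log(2e/\gamma^2)$.

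For the sequence $a_t$ of an exact rule, the Lipschitz condition and \eqref{eq:rel} give $\sum_t\Delta_t(a_t)\le\gamma T+n\le2\gamma T$. In every round some grid arm has deviation at most $\gamma$. By \eqref{eq:rel} and Theorem~\ref{thm:experts},
\[
V^\pi(T)\le\gamma T+2R^\pi(T)\le21\gamma T+22\gamma T\sqrt{\log(2e/\gamma^2)} .\qedhere
\]
\end{proof}

For example, the $1$-Lipschitz rules on $[0,1]^p$ have $d_\gamma$ of order $\gamma^{-p}$. Their minimax deviation is $T^{(p+1)/(p+2)}$ up to a factor $\sqrt{\log T}$.

\section{Limitations}
For objectives (i) and (iii), the dimension determines the regret only up to a factor $\sqrt{\log(2T/d)}$. Both ends occur, and we do not know which finer parameter separates them. For objective (ii), the rate is tight over classes of dimension $d$, not class by class. The i.i.d.\ and continuum bounds also leave logarithmic gaps.

The factor 2 for the deviation is optimal, but we make no such claim for the factors 4 and 5 in the regret bounds. An unknown direction is treated only for the deviation. For a general class our policies need not be computationally efficient, and we report no simulations. Finally, our guarantees are minimax and do not address the instance-dependent constants of \cite{varude}.

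\section{Conclusion}
We have characterized threshold-based arm selection when every round brings a new monotone curve. Once the answers to ``is the right arm at most $c$?'' can be predicted online, a policy needs to look only near the place where its predictions change sign. This removes the polynomial price for the number of arms and the need to model the curves. For the total deviation from the threshold, noisy feedback from one arm per round gives the same minimax order $\sqrt{dT}$ as online classification with full information, for every class of rules.

\end{document}
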